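# The Exact Limits of Maximising the Concordance Correlation Coefficient in Sequential Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandit and Schuller showed that a small mean square error ($MSE$) need not give a large concordance correlation coefficient ($\rho_c$), and proposed $\rho_c$-inspired losses for sequence prediction. We determine how much any method can gain in the worst case when each prediction precedes its label. Suppose that the best of several models scores $\rho^*$ in hindsight. If the mean of the gold standard is unknown, the best possible guarantee is $2\rho^{*2}/(1+\rho^{*2})$, and a forecaster with vanishing $MSE$ regret already attains it. We then characterise all attainable guarantees when any subset of the mean, the variance and $\rho^*$ is disclosed in advance. The minimax regret is $0.1348\ldots$ without the mean and $0.0873\ldots$ with the mean alone. With the mean and the variance it is about $0.045$, given exactly by a differential equation. It vanishes only if both the mean and $\rho^*$ are disclosed. We also find the optimal competitive ratios.

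**Keywords:** Concordance, Sequence Prediction, Minimax Regret, Lower Bounds

## 1. Introduction

Agreement with a gold standard is often scored by $\rho_c$ (Lin, 1989). The score is computed from the finished sequence, whereas a deployed predictor must commit to its outputs one at a time. For $MSE$, this handicap disappears on long sequences, even if the data are chosen adversarially. We show that it persists for $\rho_c$, and we measure it exactly.

### 1.1 Literature survey: $\rho_c$ and $MSE$ in hindsight

Write $\langle y\rangle=\frac1N\sum_{i=1}^N y_i$. For a gold standard $G=(g_i)_1^N$ with mean $\mu$ and variance $\sigma^2$, and a prediction $P=(p_i)_1^N$,

$$
\rho_c(G,P)=\frac{2\langle(g-\mu)(p-\mu)\rangle}{\sigma^2+\langle(p-\mu)^2\rangle}. \tag{1}
$$

Pandit and Schuller (2019) rewrite this as $(1+MSE/2\sigma_{GP})^{-1}$, where $\sigma_{GP}$ is the covariance. They show that, at a given $MSE$, it ranges between the values $\Upsilon(1\mp\sqrt{MSE}/\sigma)$, where

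$$
\Upsilon(y):=\frac{2y}{1+y^2}.
$$

The upper end is reached by errors proportional to $g_i-\mu$. This leads them to losses, such as $|MSE/\sigma_{GP}|$, that reward covariance with the gold standard.

For a known distribution, the $\rho_c$-optimal predictor is the conditional mean stretched about $\mu$ (Bottai et al., 2022). Kim et al. (2023) estimate its linear version from i.i.d. data. Yan et al. (2026) track the necessary moments during mini-batch training. In all of these works, either the whole sequence is available or the data have a fixed distribution.

### 1.2 Literature survey: Online prediction with non-additive metrics

For squared error, a forecaster can asymptotically match the best of finitely many experts on every bounded sequence (Cesa-Bianchi and Lugosi, 2006). This can fail for non-additive criteria. Mannor and Shimkin (2008) show it for reward per unit time, and Mannor et al. (2009) for constrained rewards. Both papers turn to relaxed targets, a theme developed by Mannor et al. (2014).

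For classification metrics, Kotłowski et al. (2024) obtain vanishing regret on i.i.d. data. They also exhibit a utility whose adversarial regret is at least $1/36-o(1)$. We know of no earlier adversarial bound for $\rho_c$, upper or lower.

Besides the stretching of Bottai et al., we borrow three ideas:

- Our basic forecasts come from defensive forecasting (Vovk et al., 2005).
- Our hard sequences have two phases, as in Mannor et al. (2009).
- Keeping a guarantee tight against a range of stopping times comes from one-way trading (El-Yaniv et al., 2001).

## 2. Contributions and organisation

We find every guarantee of the form $\rho_c\ge\varphi(\rho^*)$, with $\varphi$ continuous and non-decreasing, that a sequential forecaster can give. The answer is expressed through *gain schedules* $\gamma\in L^2[0,1]$ and the curves

$$
\Phi_\gamma(t):=\frac{2\int_0^{t^2}\gamma(u)\,du}{1+\int_0^{t^2}\gamma(u)^2\,du}. \tag{2}
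$$

For a constant gain, $\Phi_\gamma(t)=t\,\Upsilon(\gamma t)$. Let $\tau=0.29559\ldots$ be the real root of $\tau^3+\tau^2+3\tau=1$.

| Disclosed in advance | $\varphi$ is attainable if and only if | Minimax regret | Best ratio over $\rho^*\ge t_0$ |
|---|---|---|---|
| any subset of $\{\sigma,\rho^*\}$ | $\varphi(t)\le 2t^2/(1+t^2)$ | $\frac{\tau(1-\tau)^2}{1+\tau^2}=0.1348\ldots$ | $\Upsilon(t_0)$ |
| $\mu$ | $\varphi\le\Phi_\gamma$ for a constant $\gamma$ | $\tau^2=0.0873\ldots$ | $\Upsilon(\sqrt{t_0})$ |
| $\mu,\sigma$ | $\varphi\le\Phi_\gamma$ for some $\gamma\in L^2$ | $\approx0.045$ (Theorem 8) | $\sim\sqrt{8/\ln(1/t_0)}$ (Theorem 9) |
| $\mu,\rho^*$, with or without $\sigma$ | $\varphi(t)\le t$ | $0$ | $1$ |

Section 3 defines the problem and gives one forecaster that serves all four rows. Sections 4 to 7 prove the rows in order, and Section 8 concludes. The appendices contain an auxiliary proof, a numerical evaluation and two extensions.

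## 3. Sequential $\rho_c$ optimisation as a general case

At step $i=1,\dots,N$, each of $K$ experts announces a prediction $f_{ik}$. The forecaster then chooses $p_i\in\mathbb R$, and $g_i$ is revealed. The benchmark is

$$
\rho^*:=\max_k\rho_c\big(G,(f_{ik})_{i=1}^N\big).
$$

The data are *admissible* if $|g_i|,|f_{ik}|\le M$ and $\sigma\ge1$. Since $\rho_c$ is scale invariant, this only bounds the range in units of $\sigma$.

A forecaster is a deterministic rule that may use $N,K,M$, everything observed so far, and whichever of $\mu,\sigma,\rho^*$ are disclosed. We take it to be defined on all inputs. Appendix C treats randomised forecasters and linear-model benchmarks.

A *guarantee* is a continuous non-decreasing function $\varphi:[t_0,1]\to\mathbb R$, where $0\le t_0<1$. It is *attainable* if, for all $K,M$, all $\varepsilon>0$ and all large $N$, some forecaster achieves

$$
\rho_c(G,P)\ge\varphi(\rho^*)-\varepsilon
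$$

on all admissible data with $\rho^*\ge t_0$. The *minimax regret* is the least $r$ for which $t-r$ is attainable on $[0,1]$. For $t_0>0$, the *best ratio* is the largest $\alpha$ for which $\alpha t$ is attainable on $[t_0,1]$. Our problem is the following.

*Given (1) a stream of expert predictions, and (2) a subset of $\{\mu,\sigma,\rho^*\}$, find all attainable guarantees.*

### 3.1 A forecaster for every gain schedule

**Theorem 1.** *Let $\gamma$ be Lipschitz on $[0,1]$. There is a forecaster that achieves, on all admissible data,*

$$
\rho_c(G,P)\ \ge\ \min_{\max(\rho^*,0)\le t\le1}\Phi_\gamma(t)-O(N^{-1/2}).
$$

*It uses $\mu$ and $\sigma$ in general, only $\mu$ if $\gamma$ is constant, and neither if $\gamma\equiv1$. The implied constant depends only on $K$, $M$, and bounds on $|\gamma|$ and its Lipschitz constant.*

**Proof.** Put $\gamma(u)=\gamma(1)$ for $u>1$. The forecaster computes a basic forecast $m_i\in[-M,M]$ and stretches it:

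$$
p_i=\mu+\gamma_i(m_i-\mu),\qquad \gamma_i=\gamma(u_{i-1}),\qquad u_i=\frac1{N\sigma^2}\sum_{j\le i}(m_j-\mu)^2 .
$$

To define $m_i$, let

$$
q_i(m)=(1,\ m,\ \gamma_i,\ \gamma_im,\ f_{i1},\dots,f_{iK}),\qquad \Theta_i=\sum_{j\le i}(g_j-m_j)\,q_j(m_j).
$$

Take $m_i$ to be a zero in $[-M,M]$ of the affine function $m\mapsto\Theta_{i-1}\cdot q_i(m)$. If there is no such zero, take $m_i=M$ when the function is positive and $m_i=-M$ when it is negative. These rules use only the information stated in the theorem.

In every case, $(g_i-m_i)\,\Theta_{i-1}\cdot q_i(m_i)\le0$. Hence $\|\Theta_i\|^2\le\|\Theta_{i-1}\|^2+O(1)$, and $\|\Theta_N\|=O(\sqrt N)$. Since $|\mu|\le M$,

$$
\langle(g-m)\,v\rangle=O(N^{-1/2})\quad\text{for } v=1,\ \ m-\mu,\ \ p-\mu,\ \ f_k-\mu. \tag{3}
$$

Let $\eta=\sqrt{u_N}$. By (3), $\sigma^2=\langle(g-m)^2\rangle+\sigma^2\eta^2+O(N^{-1/2})$, so $\eta\le1+O(N^{-1/2})$.

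For an expert with $s^2=\langle(f_k-\mu)^2\rangle$, Equation (3) and the Cauchy–Schwarz inequality give

$$
2\langle(g-\mu)(f_k-\mu)\rangle\le2\sigma\eta s+O(N^{-1/2})\le\eta(\sigma^2+s^2)+O(N^{-1/2}).
$$

Thus $\eta\ge\rho^*-O(N^{-1/2})$.

For the forecaster itself,

$$
\begin{aligned}
\langle(g-\mu)(p-\mu)\rangle&=\sigma^2\sum_i\gamma(u_{i-1})(u_i-u_{i-1})+O(N^{-1/2}),\\
\langle(p-\mu)^2\rangle&=\sigma^2\sum_i\gamma(u_{i-1})^2(u_i-u_{i-1}).
\end{aligned}
$$

These are Riemann sums over $[0,\eta^2]$ with mesh at most $4M^2/N$. By (1), $\rho_c(G,P)=\Phi_\gamma(\eta)+O(N^{-1/2})$. The claim follows because $\Phi_\gamma$ is Lipschitz on bounded intervals. ∎

Lipschitz functions are dense in $L^2[0,1]$, and $L^2$ convergence of schedules gives uniform convergence of the curves (2). Since guarantees are non-decreasing, Theorem 1 proves the "if" statements in the first three rows of the table.

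### 3.2 Noise that no forecaster can exploit

Each lower bound uses a fixed *signal* $(h_i)_1^N$ that is constant on the last $n$ steps, with $n$ even. We put $g_i=h_i$ before those steps and $g_i=h_i+b\xi_i$ on them. Here $b\ge0$, and the signs $\xi_i=\pm1$ are *balanced*, that is, they sum to zero. Then

$$
\mu=\langle h\rangle,\qquad\sigma^2=\langle(h-\mu)^2\rangle+b^2n/N.
$$

The experts are fixed sequences that are also constant on the last $n$ steps. Hence $\mu$, $\sigma$ and $\rho^*$ do not depend on $\xi$.

**Lemma 2.** *For any forecaster, all but a fraction $1/(N+1)$ of the balanced sign vectors satisfy*

$$
\rho_c(G,P)\le\frac{2\langle(h-\mu)(p-\mu)\rangle}{\sigma^2+\langle(p-\mu)^2\rangle}+\frac{4b\ln(N+1)}{\sigma\sqrt N}. \tag{4}
$$

The proof is in Appendix A. Below, we always choose $\xi$ so that (4) holds, and write its last term as $o(1)$.

## 4. Why no loss function improves on least squares while the mean is unknown

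We first record the behaviour of

$$
D(y):=y-y\Upsilon(y)=\frac{y(1-y)^2}{1+y^2},\qquad D'(y)=\frac{(y-1)(y^3+y^2+3y-1)}{(1+y^2)^2}.
$$

This function increases on $[0,\tau]$, decreases on $[\tau,1]$, and increases thereafter. Put $r_0:=D(\tau)=0.13488\ldots$. For a constant gain $\gamma>0$,

$$
t-\Phi_\gamma(t)=D(\gamma t)/\gamma. \tag{5}
$$

**Theorem 3.** *Suppose that $\mu$ is not disclosed. Whether or not $\sigma$ and $\rho^*$ are disclosed, $\varphi$ is attainable if and only if $\varphi(t)\le2t^2/(1+t^2)$ throughout. The minimax regret is $r_0$, and the best ratio is $\Upsilon(t_0)$.*

**Proof.** Only necessity remains. Fix a level $t\in[t_0,1]$ with $t>0$, and a rational $\delta\in(0,1)$. Take $N$ such that $\delta N$ and $(1-\delta)N$ are even integers. Put

$$
d=\frac{t}{\sqrt{\delta(1-\delta)}},\qquad b=\sqrt{\frac{1-t^2}{1-\delta}}.
$$

For $s=\pm1$, let the signal $h^s$ be $0$ on the first $\delta N$ steps and $sd$ afterwards. Its mean is $\mu_s=(1-\delta)sd$ and its variance is $t^2$. Scenario $s$ uses $h^s$, with noise of amplitude $b$ on the second phase. Both scenarios have $\sigma=1$.

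Both scenarios also have the same two experts,

$$
f^{s}=\mu_s+(h^s-\mu_s)/t,\qquad s=\pm1.
$$

In scenario $s$, expert $f^s$ scores $t$, while $f^{-s}=-f^s$ has negative covariance with $G$. So $\rho^*=t$ in both. The data are admissible for $M=2/\sqrt{\delta(1-\delta)}$.

Let $\bar p_1,\bar p_2$ be the mean predictions in the two phases. During the first phase, the forecaster has identical information in the two scenarios. Hence $\bar p_1$ does not depend on $s$, and we may choose $s$ with $s\bar p_1\ge0$. Define

$$
X=s\sqrt\delta\,(\mu_s-\bar p_1),\qquad Y=s\sqrt{1-\delta}\,(\bar p_2-\mu_s).
$$

The choice of $s$ gives $X\le\sqrt\delta(1-\delta)d\le t$. Moreover,

$$
\langle(h^s-\mu_s)(p-\mu_s)\rangle=t\big(\sqrt{1-\delta}\,X+\sqrt\delta\,Y\big),\qquad\langle(p-\mu_s)^2\rangle\ge X^2+Y^2 .
$$

Since $\Upsilon$ increases on $[0,1]$ and $X\le t$, we have $2\sqrt{1-\delta}\,X\le\Upsilon(t)(1+X^2)$. Also $2\sqrt\delta\,Y\le\Upsilon(t)Y^2+\delta/\Upsilon(t)$, and $t/\Upsilon(t)\le1$. Substituting in (4) gives

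$$
\rho_c(G,P)\le t\Upsilon(t)+\delta+o(1).
$$

As $\delta$ is arbitrary, $\varphi(t)\le t\Upsilon(t)$. The case $t=0$ follows by continuity. The minimax regret is therefore $\max_{[0,1]}D=r_0$, and the best ratio is $\min_{[t_0,1]}\Upsilon=\Upsilon(t_0)$. ∎

**Remark.**

- The lower bound applies to every sequential method, whatever loss it is trained with. It uses two experts, and at a finite range $M$ it loses only $\delta=O(M^{-2})$.
- The optimal forecaster is $p=m$. Expanding $\langle(g-f_k)^2\rangle$ with (3) shows that its $MSE$ exceeds no expert's by more than $O(N^{-1/2})$. Sacrificing $MSE$ therefore buys no better guarantee.
- Matching the experts' $MSE$ is not enough on its own. The expert $\mu+2(g-\mu)$ and the constant $\mu$ both have $MSE=\sigma^2$, yet score $0.8$ and $0$. Equation (3) is what excludes this many-to-many behaviour.

## 5. $\rho_c$ optimisation, given the mean

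The forecaster now knows the centre about which to stretch. It does not know how far to stretch, because noise of unknown size may still follow.

**Theorem 4.** *If only $\mu$ is disclosed, $\varphi$ is attainable if and only if $\varphi\le\Phi_\gamma$ for a constant $\gamma\ge0$. The minimax regret is $\tau^2$, attained by $\gamma^*=r_0/\tau^2=1.5436\ldots$. The best ratio is $\Upsilon(\sqrt{t_0})$.*

**Proof.** *Necessity.* Fix positive levels $\ell_1,\dots,\ell_K\in[t_0,1]$, and let $4$ divide $N$. Let $h_i=\sqrt2(-1)^i$ on the first half and $h_i=0$ on the second. Expert $k$ predicts $h/\ell_k$. Scenario $j$ adds noise of amplitude $b=\sqrt{2/\ell_j^2-2}$ on the second half.

In scenario $j$ we have $\mu=0$ and $\sigma=1/\ell_j$. Expert $k$ scores $\ell_j\Upsilon(\ell_j/\ell_k)$, so $\rho^*=\ell_j$. All scenarios are admissible for $M=\sqrt2/\min_k\ell_k$.

The number $\gamma=\max(\langle hp\rangle,0)$ is determined during the first half, so it does not depend on $j$. Since $\langle h^2\rangle=1$, we have $\langle p^2\rangle\ge\gamma^2$. By (4), in every scenario $j$,

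$$
\rho_c(G,P)\le\frac{2\gamma}{\ell_j^{-2}+\gamma^2}+o(1)=\Phi_\gamma(\ell_j)+o(1).
$$

Put $\Phi_\infty:=0=\Phi_0$. For positive $t\in[t_0,1]$ and $\varepsilon>0$, the sets

$$
\{\gamma\in[0,\infty]:\Phi_\gamma(t)\ge\varphi(t)-\varepsilon\}
$$

are compact. If $\varphi$ is attainable, we have just shown that any finitely many of them intersect. A point common to all of them gives $\varphi\le\Phi_\gamma$, with $t=0$ covered by continuity.

*Regret.* Gains $\gamma\le1$ satisfy $\Phi_\gamma\le\Phi_1$, so we may assume $\gamma\ge1$. By (5), the regret is then

$$
\max\Big\{\frac{r_0}{\gamma},\ \frac{D(\gamma)}{\gamma}\Big\}.
$$

The first term decreases in $\gamma$, and the second, which equals $1-\Upsilon(\gamma)$, increases. The optimum is thus the solution $\gamma^*>1$ of $D(\gamma^*)=r_0$.

The monic cubic $y(1-y)^2-r_0(1+y^2)$ has the double root $\tau$ and the root $\gamma^*$. The product of its roots is $r_0$. Hence the regret is $r_0/\gamma^*=\tau^2$.

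*Ratio.* The function $\Upsilon$ is unimodal on $(0,\infty)$ and satisfies $\Upsilon(y)=\Upsilon(1/y)$. So the ratio of gain $\gamma$ is $\min\{\Upsilon(\gamma t_0),\Upsilon(\gamma)\}$, which is largest at $\gamma=t_0^{-1/2}$. ∎

**Remark.**

- Two experts suffice for the regret bound, with levels $1$ and $\tau/\gamma^*$.
- An estimate $\hat\mu$ can stand in for $\mu$. By (3), this adds $(\gamma-1)^2(\hat\mu-\mu)^2/\sigma^2$ to the denominator in (2).

## 6. $\rho_c$ optimisation, given the mean and the variance

With $\sigma$ disclosed, the forecaster can see what share of the total variance it has explained so far. It can start with a high gain and lower it as that share grows.

### 6.1 All attainable guarantees

**Theorem 5.** *If only $\mu$ and $\sigma$ are disclosed, $\varphi$ is attainable if and only if $\varphi\le\Phi_\gamma$ for some $\gamma\in L^2[0,1]$.*

**Proof.** Only necessity remains. Fix positive levels $\ell_1,\dots,\ell_K\in[t_0,1]$ with rational squares. Take $N$ even and such that every $n_j=\ell_j^2N$ is an even integer. Scenario $j$ is as follows.

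- For $i\le n_j$, put $g_i=h_i=(-1)^i$. Expert $k$ predicts $(-1)^i/\ell_k$.
- For $i>n_j$, put $h_i=0$ and $g_i=\xi_i$. All experts predict $0$.

Every scenario has $\mu=0$ and $\sigma=1$, and is admissible for $M=1/\min_k\ell_k$. Expert $k$ scores $\ell_j\Upsilon(\ell_j/\ell_k)$, so $\rho^*=\ell_j$.

Run the forecaster on the data whose first phase never ends, and call its predictions $p_i^\circ$. Define

$$
\gamma(u)=\max\{(-1)^ip_i^\circ,\,0\}\qquad\text{for }\tfrac{i-1}N<u\le\tfrac iN .
$$

In scenario $j$, the first $n_j$ predictions equal $p^\circ_i$. Therefore $\langle hp\rangle\le\int_0^{\ell_j^2}\gamma$ and $\langle p^2\rangle\ge\int_0^{\ell_j^2}\gamma^2$. By (4),

$$
\rho_c(G,P)\le\Phi_\gamma(\ell_j)+o(1)\quad\text{in every scenario }j. \tag{6}
$$

Now let $\varphi$ be attainable. If $\varphi(1)\le0$, the schedule $\gamma=0$ works. Otherwise, for positive $t\in[t_0,1]$ with $t^2$ rational, and for $0<\varepsilon<\varphi(t)$, let

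$$
E(t,\varepsilon)=\Big\{\gamma\in L^2:\ \gamma\ge0,\ \ 2\int_0^{t^2}\!\gamma\ \ge\ (\varphi(t)-\varepsilon)\Big(1+\int_0^{t^2}\!\gamma^2\Big)\Big\}.
$$

These sets are closed and convex, hence weakly closed. The sets $E(1,\varepsilon)$ are also bounded, hence weakly compact. By (6), any finitely many of the sets intersect, so all of them share a point $\gamma$.

This $\gamma$ satisfies $\Phi_\gamma(t)\ge\varphi(t)$ at the levels just considered. It also does so wherever $\varphi(t)\le0$, because $\gamma\ge0$. Continuity gives the inequality on all of $[t_0,1]$. ∎

**Corollary 6.** *Let $\varphi\ge0$ be a guarantee on $[0,1]$. Given only $\mu$ and $\sigma$, some positive multiple of $\varphi$ is attainable if and only if $\int_0^1\varphi(t)^2t^{-3}\,dt<\infty$.*

**Proof.** Hardy's inequality states that $v\mapsto\frac1u\int_0^uv$ is bounded on $L^2[0,1]$ (Hardy et al., 1952). So is its adjoint, $v\mapsto\int_u^1v(s)s^{-1}ds$. Put $y(u)=\varphi(\sqrt u)$. The integral condition says that $y(u)/u\in L^2$.

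If $\kappa\varphi\le\Phi_\gamma$ with $\kappa>0$, then $\kappa y(u)\le2\int_0^u|\gamma|$, and the condition follows.

Conversely, the condition puts $\gamma(u)=y(1)+\int_u^1y(s)s^{-2}ds$ in $L^2$. This schedule is non-increasing and satisfies $\gamma(u)\ge y(u)/u$. Hence $\int_0^u\gamma\ge y(u)$, and $\Phi_\gamma\ge2\varphi/(1+\|\gamma\|_2^2)$. ∎

### 6.2 Conditions for an optimal schedule

Let $\varphi(t)=\alpha t-r$, with $\alpha>0$ and $r\ge0$. Put

$$
S(t)=1+\int_0^{t^2}\gamma^2,\qquad\Lambda_\gamma(t)=2\int_0^{t^2}\gamma-\varphi(t)S(t).
$$

The slack $\Lambda_\gamma$ has the sign of $\Phi_\gamma-\varphi$. Write $\gamma(t^2)=1/w(t)$. Wherever $w$ is smooth,

$$
\Lambda_\gamma'=\frac{2t(2w-\varphi)}{w^2}-\alpha S,\qquad
\Lambda_\gamma''=\frac2{w^2}\Big[2w-\varphi-2\alpha t-2t(w-\varphi)\frac{w'}{w}\Big]. \tag{7}
$$

**Lemma 7.** *Let $0<t_1\le t_2<1$, and suppose that:*

1. *$w$ equals a constant $w_0$ on $[0,t_1)$, where $0<\varphi(t_1)<w_0\le w(t_1)$;*
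2. *on $[t_1,t_2]$, we have $w\ge2\alpha t$ and*
$$
w'=\frac{w\,(2w-\varphi-2\alpha t)}{2t\,(w-\varphi)}; \tag{8}
$$
3. *$w=\varphi(1)=2\alpha t_2$ on $[t_2,1]$;*
4. *$\Lambda_\gamma$ and its right derivative vanish at $t_1$.*

*Then $\Phi_\gamma\ge\varphi$ on $[t_1,1]$. Moreover, no $\tilde\gamma\in L^2$ satisfies $\Phi_{\tilde\gamma}>\varphi$ throughout $[t_1,1]$.*

**Proof.** *Feasibility.* By (7) and (8), $\Lambda_\gamma''=0$ on $[t_1,t_2]$, so $\Lambda_\gamma=0$ there. Since $w$ is continuous on $[t_1,1]$, so is $\Lambda_\gamma'$. On $[t_2,1]$, Equation (7) becomes $\Lambda_\gamma''=2\alpha(1+2t_2-3t)/w^2$. Integrating twice,

$$
\Lambda_\gamma(t)=\alpha(t-t_2)^2(1-t)/w^2\ge0 .
$$

In particular, $\Lambda_\gamma$ vanishes on $T:=[t_1,t_2]\cup\{1\}$.

*Optimality.* We construct a weighting of the levels in $T$ to which $\gamma$ is a best response. Condition 2 gives $w>\varphi$ and $w'>0$ on $[t_1,t_2]$. Define

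$$
A(t)=\begin{cases}
1, & t_2\le t<1,\\[2pt]
\exp\displaystyle\int_t^{t_2}\frac{w'}{w-\varphi}, & t_1\le t\le t_2,\\[8pt]
A(t_1)\,\dfrac{w(t_1)-\varphi(t_1)}{w_0-\varphi(t_1)}, & 0\le t<t_1 .
\end{cases}
$$

This function is positive, non-increasing and right-continuous. Hence $A(t)=\pi((t,1])$ for a finite positive measure $\pi$ on $T$, which has a unit atom at $1$. We claim that

$$
\int_{(t,1]}\varphi\,d\pi=w(t)A(t)\qquad(0\le t<1).
$$

On $[t_2,1)$, both sides equal $\varphi(1)$. On $[t_1,t_2]$, we have $(wA)'=\varphi A'$. At $t_1$, the jump of $wA$ is $\varphi(t_1)$ times the jump of $A$. This proves the claim.

Fubini's theorem now gives, for every $\tilde\gamma\in L^2$,

$$
\int\Lambda_{\tilde\gamma}\,d\pi=\int_0^1A(t)\big[2\tilde\gamma(t^2)-w(t)\tilde\gamma(t^2)^2\big]\,2t\,dt-\int\varphi\,d\pi .
$$

The bracket is maximised pointwise by $\tilde\gamma(t^2)=1/w(t)$. Therefore $\int\Lambda_{\tilde\gamma}\,d\pi\le\int\Lambda_\gamma\,d\pi=0$, and $\Lambda_{\tilde\gamma}$ cannot be positive throughout $T$. ∎

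### 6.3 The minimax regret

**Theorem 8.** *Let $x(z)$ be the solution on $[2,1/\tau]$ of*

$$
\frac{dx}{dz}=-\frac{2x\,\big(x(z-1)+1\big)}{z\,(x+1)},\qquad x(1/\tau)=\frac{\tau}{r_0}. \tag{9}
$$

*Given only $\mu$ and $\sigma$, the minimax regret is $r=1/(1+2x(2))$.*

**Proof.** For $x>0$, the logarithmic derivative in (9) is negative and bounded. So the solution exists on the whole interval, and it is positive and decreasing.

Take $\varphi(t)=t-r$. Define the middle part of $w$ by

$$
t=r\,x(z),\qquad w=zt,
$$

as $z$ falls from $1/\tau$ to $2$. Then $t$ rises from $t_1=r\tau/r_0$ to $t_2=(1-r)/2$. The end values are $w(t_1)=r/r_0$ and $w(t_2)=1-r$. Extend $w$ by these constants on either side. We check the conditions of Lemma 7.

Condition 1 holds because $0<\tau/r_0-1<1/r_0$. Condition 3 holds by the choice of $r$.

For condition 2, note that $w\ge2t$, since $z\ge2$. Equation (9) reads $dt/dz=-2t(w-t+r)/(z(t+r))$. Hence

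$$
w'=z+t\frac{dz}{dt}=\frac{w(2w-3t+r)}{2t(w-t+r)},
$$

which is (8).

Finally, on $[0,t_1]$, Equation (5) with $w_0=r/r_0$ gives

$$
t-\Phi_\gamma(t)=w_0D(t/w_0)\le w_0r_0=r.
$$

At $t_1=\tau w_0$, equality holds and the derivative vanishes. This is condition 4.

Thus $\Phi_\gamma(t)\ge t-r$ on all of $[0,1]$, and by Lemma 7 no schedule achieves a smaller $r$. Theorem 5 completes the proof. ∎

### 6.4 The best ratio

**Theorem 9.** *Let $0<t_0\le\frac12$, and let $a_0\in(0,\frac12]$ solve $e^{4-2/a_0}=8a_0^2\,t_0$. Given only $\mu$ and $\sigma$, the best ratio is*

$$
\alpha=\sqrt{1-(1-a_0)^4}.
$$

*In particular, $\alpha\sim\sqrt{8/\ln(1/t_0)}$ as $t_0\to0$.*

**Proof.** The function $t(a)=e^{4-2/a}/(8a^2)$ has logarithmic derivative $2(1-a)/a^2$. It maps $(0,\frac12]$ increasingly onto itself, so $a_0$ is well defined.

Take $\varphi(t)=\alpha t$, $t_1=t_0$ and $t_2=\frac12$. On $[t_1,t_2]$, put $w=\alpha t/a$ at $t=t(a)$. Then $w\ge2\alpha t$, and

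$$
\frac{tw'}{w}=1-\frac a{2(1-a)}=\frac{2w-3\alpha t}{2(w-\alpha t)},
$$

which is (8). Put $w=\alpha$ on $[\frac12,1]$. Conditions 2 and 3 of Lemma 7 now hold.

Let $\beta=(1-a_0)^2$, so that $\alpha^2=1-\beta^2$, and put $w_0=\alpha t_0/(1-\beta)$. Condition 1 follows from $a_0<1-\beta<1$. Further,

$$
S(t_0)=1+\frac{(1-\beta)^2}{\alpha^2}=\frac{2(1-\beta)}{\alpha^2}.
$$

Using (7) and $2a_0-a_0^2=1-\beta$, we obtain

$$
\Lambda_\gamma(t_0)=\frac{2t_0^2}{w_0}-\alpha t_0S(t_0)=0,\qquad
\Lambda_\gamma'(t_0+)=\frac{2(2a_0-a_0^2)}{\alpha}-\alpha S(t_0)=0.
$$

This is condition 4, so Lemma 7 and Theorem 5 give the ratio. As $t_0\to0$, we have $a_0\sim2/\ln(1/t_0)$ and $\alpha^2\sim4a_0$. ∎

**Remark.**

- No constant fraction of $\rho^*$ can be guaranteed at all levels. This is so even for a gold standard known to consist of equally many values $+1$ and $-1$, as in the proof of Theorem 5.
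- At $t_0=0.1$, the best ratios in the first three rows of the table are about $0.20$, $0.57$ and $0.87$.

## 7. $\rho_c$ optimisation, given the mean and the benchmark

**Theorem 10.** *If $\mu$ and $\rho^*$ are disclosed, with or without $\sigma$, then $\varphi$ is attainable if and only if $\varphi(t)\le t$ throughout.*

**Proof.** Apply Theorem 1 with the constant gain $\gamma=1/\max(\rho^*,\varepsilon)\le1/\varepsilon$. The curve $\Phi_\gamma$ is non-negative and increasing, and $\Phi_\gamma(\rho^*)=\rho^*$ when $\rho^*\ge\varepsilon$. Hence $\rho_c(G,P)\ge\rho^*-\varepsilon-O(N^{-1/2})$.

Conversely, use the construction of Theorem 5 with a single level $t$, so that disclosing $\rho^*$ changes nothing. The Cauchy–Schwarz inequality gives $\Phi_\gamma(t)\le t$ for every $\gamma$. By (6), $\varphi(t)\le t$ on a dense set of levels, and hence everywhere. ∎

## 8. Concluding remarks

In hindsight, a $\rho_c$-inspired loss improves on $MSE$ by stretching the predictions about the mean of the gold standard. A sequential predictor must choose the centre and the amount of stretch before either is determined. Without the centre, no loss improves the worst-case guarantee of a suitable least-squares forecaster. Knowing the centre removes about a third of the regret, and knowing the variance as well removes about another third.

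These results concern long adversarial sequences and real-valued predictions. They do not rule out gains from $\rho_c$-inspired losses on stationary data. Two questions remain open: the exact value in Theorem 3 at a fixed range $M$, and the values when predictions must lie on a finite ordinal scale.

## Appendix A. Proof of Lemma 2

Keep the disclosed numbers, and the constants $\mu$ and $\sigma$, at the values they take for balanced $\xi$. Put $y_i=p_i-\mu$. First let the signs be independent and uniform.

Each $y_i$ is determined before $\xi_i$, and $\cosh v\le e^{v^2/2}$. So, with sums taken over the last $n$ steps,

$$
\mathbb E\exp\Big(\lambda\sum\xi_iy_i-\frac{\lambda^2}2\sum y_i^2\Big)\le1 .
$$

Take $\lambda=1/(\sigma\sqrt N)$ and $L=2\ln(N+1)\ge1$. By Markov's inequality, with probability at least $1-(N+1)^{-2}$,

$$
\frac1N\sum\xi_iy_i\le\frac{\frac12\langle y^2\rangle+L\sigma^2}{\sigma\sqrt N}\le\frac{L\,(\sigma^2+\langle y^2\rangle)}{\sigma\sqrt N}.
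$$

The signs are balanced with probability $\binom n{n/2}2^{-n}\ge1/(N+1)$. The bound therefore fails for at most a fraction $1/(N+1)$ of the balanced vectors. For the others, substituting

$$
\langle(g-\mu)y\rangle=\langle(h-\mu)y\rangle+\frac bN\sum\xi_iy_i
$$

in (1) gives (4). ∎

## Appendix B. The value of the constant in Theorem 8

Equation (9) gives

$$
\ln x(2)=\ln\frac{\tau}{r_0}+2\int_2^{1/\tau}\frac{z-1}{z}\,dz-2\int_2^{1/\tau}\frac{z-2}{z\,(x+1)}\,dz .
$$

The second term is $1.7147\ldots$. Since $x\ge\tau/r_0=2.1914\ldots$, the subtracted term lies between $0$ and $0.21$. Hence $9.8<x(2)<12.2$, and $0.039<r<0.049$. Numerical integration, on which no proof depends, gives $x(2)\approx10.59$ and $r\approx0.045$.

## Appendix C. Randomised forecasters and linear models

**Randomisation.** The table is unchanged if a randomised forecaster need only meet its guarantee with probability $1-o(1)$, uniformly over fixed admissible data. Each lower bound uses finitely many scenarios at a time. Draw a uniform balanced $\xi$ for each, independently of the forecaster's random seed. By Lemma 2 and a union bound, some seed and some choice of signs satisfy both the guarantee and (4) in all the scenarios. The proofs then apply to that seed.

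**Linear models.** The table is also unchanged if $\rho^*$ is the best score among all combinations $\theta_0+\sum_k\theta_kf_k$ with $\|\theta\|_1\le M$. Equation (3) is linear in $v$, so Theorem 1 extends to these combinations. In each hard scenario, every combination is constant on the noisy steps, and so is uncorrelated with the noise. By the Cauchy–Schwarz inequality, it scores at most $\sqrt{\langle(h-\mu)^2\rangle}/\sigma$. One of the experts already attains this value.

## References

- M. Bottai, T. Kim, B. Lieberman, G. Luta and E. Peña. On optimal correlation-based prediction. *The American Statistician*, 76, 2022.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.
- G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.
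- T. Kim, G. Luta, M. Bottai, P. Chaussé, G. Doros and E. A. Peña. Maximum agreement linear prediction via the concordance correlation coefficient. arXiv:2304.04221, 2023.
- W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar and K. Dembczyński. A general online algorithm for optimizing complex performance metrics. arXiv:2406.14743, 2024.
- L. I.-K. Lin. A concordance correlation coefficient to evaluate reproducibility. *Biometrics*, 45, 1989.
- S. Mannor, V. Perchet and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. *Conference on Learning Theory*, 2014.
- S. Mannor and N. Shimkin. Regret minimization in repeated matrix games with variable stage duration. *Games and Economic Behavior*, 63, 2008.
- S. Mannor, J. N. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. *Journal of Machine Learning Research*, 10, 2009.
- V. Pandit and B. Schuller. The many-to-many mapping between the concordance correlation coefficient and the mean square error. arXiv:1902.05180, 2019.
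- V. Vovk, I. Nouretdinov, A. Takemura and G. Shafer. Defensive forecasting for linear protocols. *Algorithmic Learning Theory*, 2005.
- J. Yan, Y. Miao, P. Yu and J. Huang. B2P-Corr: Batch-to-population gradient estimators for non-decomposable correlation losses. arXiv:2610.38171, 2026.
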